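\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{ex}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\def\vA{\mathbf{A}}\def\vB{\mathbf{B}}\def\vD{\mathbf{D}}\def\vF{\mathbf{F}}
\def\vG{\mathbf{G}}\def\Id{\mathbf{I}}\def\vK{\mathbf{K}}\def\vM{\mathbf{M}}
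\def\vP{\mathbf{P}}\def\vS{\mathbf{S}}\def\vU{\mathbf{U}}\def\vW{\mathbf{W}}
\def\vX{\mathbf{X}}\def\vY{\mathbf{Y}}
\def\vb{\mathbf{b}}\def\ve{\mathbf{e}}\def\vf{\mathbf{f}}\def\vu{\mathbf{u}}
\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}\def\vz{\mathbf{z}}
\def\vPhi{\bm{\Phi}}\def\vSig{\bm{\Sigma}}\def\vGam{\bm{\Gamma}}
\def\cA{\mathcal{A}}\def\cH{\mathcal{H}}\def\cJ{\mathcal{J}}\def\cT{\mathcal{T}}

\begin{document}

\title{Faster Kronecker Subspace Embeddings via Shuffled Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching a Kronecker product of $d$ vectors without forming it is a basic step in randomized algorithms for tensor decompositions and polynomial kernels. The existing guarantees for obliviously embedding an $r$-dimensional subspace all require at least on the order of $dr$ operations per Kronecker vector. We introduce the \emph{shuffled Kronecker fast Johnson--Lindenstrauss transform}, which combines the factors in a random order along a binary tree that widens towards its root.

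We prove that this makes the dependence on $d$ additive. Let $D=\sum_{k=1}^d n_k$ be the total length of the factors. For any constant failure probability, the transform embeds an arbitrary $r$-dimensional subspace of $\bigotimes_{k=1}^d\Real^{n_k}$ into $\tO(r/\eps^2)$ dimensions with distortion $1\pm\eps$, and it is applied to a Kronecker vector in $\tO((r+dD)/\eps^2)$ operations. For $r\ge dD$, the cost is nearly linear in the length of the output. The proof rests on a monogamy inequality for partial traces.

We also prove that no sketch computed along a fixed tree has such an additive cost. For random trees, the term $dD/\eps^2$ cannot be improved by a polynomial factor when $r\ge D$, the modes have a common size $n\to\infty$, and $n^d\ge 2dD/\eps^2$. Applications to CP least squares and to kernel approximation follow.
\end{abstract}

\section{Introduction}

A subspace embedding replaces a tall least squares problem by a short one with nearly the same solution. When the embedding is \emph{oblivious}, it is drawn before the data are seen, and each column can be compressed separately. We consider columns that are Kronecker products of $d$ short vectors. Such a column has exponentially many entries, so the embedding must work directly on the factors.

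The number of rows of an embedding can always be reduced afterwards by a standard fast transform. The main question is therefore the cost of applying it. Any embedding of an $r$-dimensional subspace outputs at least $r$ numbers, and the existing guarantees require at least that much work $d$ times over. We show that it is enough to do this work a polylogarithmic number of times, plus an amount that does not depend on $r$.

\subsection{Review of KFJLT and tree sketches}

Fix mode sizes $n_1,\dots,n_d$, and write
\[
N=\prod_{k=1}^d n_k,\qquad D=\sum_{k=1}^d n_k .
\]
A random matrix $\vPhi\in\Real^{m\times N}$ is an \emph{$(\eps,\eta,r)$ oblivious subspace embedding} (OSE) if every fixed subspace $\mathcal{V}\subset\Real^N$ of dimension at most $r$ satisfies
\[
\Prob\Big(\|\vPhi\vx\|_2^2=(1\pm\eps)\|\vx\|_2^2,\ \ \forall \vx\in \mathcal{V}\Big)\ge 1-\eta .
\]
For $\eps,\eta<1/3$, this forces $m=\Omega(\min\{N,r/\eps^2\})$ \cite{NN14}.

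The Kronecker fast Johnson--Lindenstrauss transform (KFJLT) was proposed in \cite{BBK18} and analyzed by Jin, Kolda and Ward \cite{JKW21}. It is the matrix
\[
\sqrt{\frac Nm}\;\vS\bigotimes_{k=1}^d\big(\vF_{n_k}\vD_{\xi_k}\big),
\]
where $\vS$ samples $m$ rows, $\vF_{n_k}$ is a Fourier-type transform, and $\vD_{\xi_k}$ flips signs at random. On a Kronecker vector $\vx_1\otimes\dots\otimes\vx_d$, it costs $O(D\log D+dm)$ operations. The least squares guarantee of \cite{JKW21} takes $m$ of order $r^{2d}$, and the degree $d$ is regarded there as a constant.

Ahle et al.\ \cite{AKK20} avoid the exponential dependence on $d$ by placing degree-two transforms at the nodes of a binary tree. Both constructions belong to the following class.

\begin{definition}\label{def:tree}
A \emph{tree sketch} consists of a rooted binary tree whose $d$ leaves are labelled by the $d$ modes, and a bilinear map at each internal node. The leaf labelled $k$ holds $\vx_k$. An internal node $v$ applies its map to the vectors of its two children and obtains a vector of length $q_v$, its \emph{width}. The vector at the root is $\vPhi(\vx_1\otimes\dots\otimes\vx_d)$, which defines a linear map $\vPhi$ on $\Real^N$. The \emph{size} of the sketch is $\sum_v q_v$.
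\end{definition}

Contracting any tensor network with $\vx_1,\dots,\vx_d$, two tensors at a time, gives a tree sketch. The size counts only the numbers that are written down, and ignores the work needed to compute them.

\subsection{Our contribution: shuffled KFJLT}\label{sec:construction}

The factors of a Kronecker vector can be combined in any order at the same cost. We use this freedom as a source of randomness.

By adding modes of size one, which at most doubles $d$ and $D$, assume that $d=2^h$. Take the complete binary tree with $d$ leaves, and assign the modes to the leaves by a \emph{uniformly random permutation} $\pi$. We identify a node $v$ with the set of leaves below it. Put $L=C_0\log(2dr/(\eps\eta))$, where $C_0$ is a sufficiently large universal constant, and set
\begin{equation}\label{eq:widths}
\begin{gathered}
q_{\rm root}=\big\lceil 16L^5\eps^{-2}r\big\rceil,
\qquad q_v=\big\lceil L^{10}\eps^{-2}w_v\big\rceil\quad\text{for $v\ne{\rm root}$},\\
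\text{with}\qquad w_v=\min\Big\{D,\ d+\frac r\eta\Big\}+\frac{|v|}{d}\cdot\frac r\eta .
\end{gathered}
\end{equation}
Suppose the children of $v$ hold vectors of lengths $a$ and $b$. Then $v$ applies to their Kronecker product the degree-two KFJLT
\begin{equation}\label{eq:node}
\begin{gathered}
\vSig_v=\sqrt{\frac{ab}{q_v}}\;\vS\,\big(\vF_a\vD_{\xi}\otimes\vF_b\vD_{\xi'}\big),\\
\begin{aligned}
\vS\in\Real^{q_v\times ab}&=\text{$q_v$ independent, uniformly chosen rows of the identity},\\
\vF_a\in\Real^{a\times a}&=\text{the orthogonal discrete cosine transform, so that $|\vF_a(i,j)|\le\sqrt{2/a}$},\\
\xi\in\Real^a,\ \xi'\in\Real^b&=\text{independent Rademacher vectors}.
\end{aligned}
\end{gathered}
\end{equation}
If $ab\le q_v$, we take $\vSig_v=\Id$ instead. Different nodes use independent randomness. We call the resulting map $\vPhi$ the \emph{shuffled KFJLT}.

The last term of $w_v$ sums to $r/\eta$ over each level of the tree. For constant $\eta$, the cost on a Kronecker vector is therefore at most
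\[
\tO\big(\eps^{-2}(r+dD)\big).
\]
When $r$ is large, most nodes have width far below $r$, so they are not even injective on every $r$-dimensional subspace. Nevertheless, we prove that $\vPhi$ is an $(\eps,\eta,r)$-OSE.

Two examples explain the widths. First, let the subspace vary in only two modes. The nodes containing both modes need width $r$. After the shuffle, the two modes lie in a common node with $s$ leaves with probability at most $s/d$, so only nodes near the root have to be this wide. Second, take the span of all vectors obtained from one Kronecker vector by changing a single factor. This subspace has dimension about $D$, and shuffling does not help with it. Our analysis shows that widths chosen for these two examples suffice, up to logarithmic factors, for every subspace.

\subsection{Related work}

Bamberger, Krahmer and Ward \cite{BKW22} sharpened the point set bound of \cite{JKW21}. Through a net argument, their result gives about $r^d$ rows for subspaces. Beretta and Musco \cite{BM26} proved that $2^{O(d)}\eps^{-2}r\log^{d+1}(r/(\eps\eta))$ independent sub-Gaussian Kronecker rows suffice. This is nearly optimal for fixed $d$, but it is exponential in $d$.

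The closest work is that of Ahle et al.\ \cite{AKK20}, from which we take the tree of degree-two transforms. Their Theorem~3 uses width $\tO(d^4r/\eps^2)$ at every node. For spans of $r$ tensor powers $\vx^{\otimes d}$, Song, Woodruff, Yu and Zhang \cite{SWYZ21} reuse one transform throughout the tree and reach the cost $\tO(n+d^2r/\eps^2)$ per vector. Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF26} obtain $O(dr/\eps^2)$ rows with Gaussian tensor trains. Ma and Solomonik \cite{MS22} optimize the cost of Gaussian tensor network embeddings within a class defined by a sufficient condition for accuracy. In these analyses, each intermediate sketch is an accurate embedding on its own. That cannot hold for the widths \eqref{eq:widths}. Leverage score methods such as \cite{WZ22} address a different problem, since their sampling distribution depends on the entire matrix.

Our main tool bounds how many disjoint groups of modes can each carry a large part of a subspace. For two groups, a sharp inequality of this kind is due to Audenaert \cite{A07}. In quantum information, the phenomenon is called monogamy of entanglement. Our proof adapts the method of Brand\~ao and Harrow \cite{BH13}, which builds on \cite{BCY11}: measure the subsystems one after another, and add up the information gained. We combine it with the reduction criterion for separable states \cite{HH99} and a Gaussian moment bound that removes the dependence on the mode sizes.

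The idea that a few important coordinates rarely collide under random hashing is familiar from \cite{CW13}. Sums over cuts, like the one in Section~\ref{sec:mainproof}, appear in moment computations for random tensor networks \cite{HNQ16}. Our use of uniform smoothness follows \cite{HNTW22}, and the estimate for a single node follows Rudelson's symmetrization argument \cite{R99}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the embedding guarantee (Theorem~\ref{thm:main}), the lower bounds (Theorem~\ref{thm:lower}), and the applications. Section~\ref{sec:distortion} derives Theorem~\ref{thm:main} from a concentration inequality for a fixed order of the modes (Theorem~\ref{thm:conc}) and an estimate for random partial traces (Proposition~\ref{prop:random}). Section~\ref{sec:traces} proves the latter by induction from the monogamy inequality (Theorem~\ref{thm:mono}). Section~\ref{sec:lower} proves the lower bounds. Two lemmas are proved in the appendices.

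\subsection{Notation}

Bold letters denote matrices and vectors. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_p}$ for the spectral, Frobenius and Schatten norms. For a random matrix, $\tn{\vX}_p=(\E\|\vX\|_{S_p}^p)^{1/p}$. The semidefinite order is $\preceq$, and $\triangle$ is the symmetric difference of sets. Scalar functions, such as $x_+=\max\{x,0\}$, act on a Hermitian matrix through its eigenvalues. The letters $C,c$ denote positive universal constants that may change from line to line and do not depend on $C_0$. The notation $\tO$ hides a fixed power of $\log(2dDr/(\eps\eta))$. Costs are counted in arithmetic operations.

\section{Main results for the shuffled KFJLT}\label{sec:main}

We state the embedding guarantee in a form that also covers regularized problems. The OSE property is the case in which $\vU$ has orthonormal columns.

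\begin{theorem}\label{thm:main}
Fix $d\ge2$, mode sizes $n_1,\dots,n_d$, a number $r\ge1$, and $\eps,\eta\in(0,1)$. The shuffled KFJLT $\vPhi$ has
\[
m=O\Big(\eps^{-2}\,r\,\log^5\frac{2dr}{\eps\eta}\Big)
\]
rows. For every fixed real matrix $\vU$ with $N$ rows, $\|\vU\|\le1$ and $\|\vU\|_F^2\le r$,
\begin{equation}\label{eq:main}
\Prob\Big(\big\|\vU^\top\vPhi^\top\vPhi\vU-\vU^\top\vU\big\|\le\eps\Big)\ge1-\eta .
\end{equation}
Given $\vx_1,\dots,\vx_d$, the vector $\vPhi(\vx_1\otimes\dots\otimes\vx_d)$ can be computed with
\begin{equation}\label{eq:cost}
\tO\Big(D+\eps^{-2}\Big(\frac r\eta+d\min\Big\{D,\ d+\frac r\eta\Big\}\Big)\Big)
\end{equation}
operations.
\end{theorem}

The next theorem applies to every distribution on tree sketches. The shape of the tree, the labels, the widths and the bilinear maps may all be random and dependent.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n_1=\dots=n_d=n\ge2$, $\eps\le1/4$ and $\eta\le1/10$, and let $r$ be an integer with $4\le r\le n^d$. Suppose that a random tree sketch of size at most $Q$ is an $(\eps,\eta,r)$-OSE.
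\begin{enumerate}
\item[(i)] Let $Q_0=\eps^{-2}d\min\{r,dn\}$. If $n^d\ge2Q_0$, then $Q\ge c\,Q_0^{\,1-C/\log n}$.
\item[(ii)] If the labelled tree is deterministic, then $Q\ge dr/(4\max\{2,\lceil\log_n r\rceil\})$.
\item[(iii)] If $r\le n^2$, then $Q\ge r\big(\tfrac12\min\{d,1/\eta\}-1\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\eta$ be a small constant, $\eps<1/3$ and $N\ge r/\eps^2$. For $r\ge dD$, the cost \eqref{eq:cost} is $\tO(r/\eps^2)$. This is within logarithmic factors of the number of rows that any OSE must have, whether or not it is a tree sketch.
\end{remark}

\begin{remark}
Let $\eta=1/10$, $\eps\le 1/4$, $r\ge\max\{4,d\}$ and $n^d\ge2\eps^{-2}dr$. Theorem~\ref{thm:main}, part (i) and the row bound of \cite{NN14} together determine the least size of a random tree sketch that is an OSE. As $n\to\infty$, it is
\[
\Big[\eps^{-2}\big(r+d\min\{r,dn\}\big)\Big]^{1+o(1)} .
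\]
\end{remark}

\begin{remark}
Part (ii) shows that the order of the modes must be random. The price is that \eqref{eq:cost} is linear in $1/\eta$, whereas the bounds of \cite{AKK20} allow a polynomially small failure probability at a logarithmic cost. Part (iii) shows that tree sketches cannot avoid this price when $r\le n^2$ and $\eta\ge1/d$.
\end{remark}

\subsection{Preliminaries}

A matrix $\vU$ with $N$ rows is an array with one index for each mode and one column index. For a set $S$ of modes, the \emph{unfolding} $\vU^{(S)}$ is the matrix whose rows are indexed by the modes outside $S$. Its columns are indexed by the modes in $S$ together with the column index of $\vU$.

The \emph{partial trace} $\tr_S$ is the linear map with $\tr_S(\vX\otimes\vY)=\tr(\vX)\vY$, where $\vX$ acts on the modes in $S$ and $\vY$ on the others. It preserves the trace and the semidefinite order, and
\begin{equation}\label{eq:unfold}
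\tr_S(\vU\vU^\top)=\vU^{(S)}(\vU^{(S)})^\top .
\end{equation}
The norm of this matrix measures how many dimensions of the subspace are carried by $S$. For example, suppose that $\vU$ is an orthonormal basis of $\mathcal{V}\otimes\vy$, where $\mathcal{V}$ is a subspace on the modes in $S$ and $\vy$ is a fixed unit vector. Then the norm equals $\dim\mathcal{V}$.

\subsection{Cost savings when applied to Kronecker vectors}\label{sec:cost}

On a Kronecker input, the node \eqref{eq:node} performs two fast transforms and $O(q_v)$ further multiplications. For $C_0$ large, we have $\log q_v\le L$ for all $v$. Each of the $h$ levels of internal nodes partitions the leaves, so $\sum_v|v|=hd$. The total cost is therefore
\[
O\Big(D\log D+L\sum_vq_v\Big)
=O\Big(D\log D+L^{12}\eps^{-2}\Big(\frac r\eta+d\min\Big\{D,\ d+\frac r\eta\Big\}\Big)\Big).
\]
This proves \eqref{eq:cost}. The row bound holds because $m\le q_{\rm root}$. Table~\ref{tab:cost} compares the result with earlier guarantees.

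\begin{table}[ht]
\centering\footnotesize
\caption{\textbf{Cost of an OSE on one Kronecker vector.} Here $n_k=n$, the failure probability is constant, and fixed powers of logarithms are omitted.}\label{tab:cost}
\medskip
\begin{tabular}{ll}
\toprule
\textbf{Sketch}&\textbf{Cost}\\
\midrule
KFJLT with a net argument \cite{JKW21,BKW22}&$dn+C(d)\,\eps^{-2}r^d$\\
Khatri--Rao \cite{BM26}&$2^{O(d)}\eps^{-2}nr\log^{d+1}(r/\eps)$\\
Stacked tensor trains \cite{CDF26}&$\eps^{-2}d^3nr^2$\\
Fixed binary tree \cite{AKK20}&$\eps^{-2}d^5(r+n)$\\
Repeated squaring, for $\vx^{\otimes d}$ only \cite{SWYZ21}&$n+\eps^{-2}d^2r$\\
\textbf{Shuffled KFJLT}&$dn+\eps^{-2}\big(r+d\min\{dn,d+r\}\big)$\\
\bottomrule
\end{tabular}
\end{table}

No node increases the size of the array that it acts on. An unstructured vector in $\Real^N$ can thus be processed with $O(N\log N)$ operations per level, or $O(N\log N\log d)$ in total.

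\subsection{Applications to CP tensor decomposition and kernels}

Each step of alternating least squares for the CP decomposition solves regression problems whose coefficient matrix has Kronecker columns \cite{BBK18,JKW21}. We give the guarantee for one such problem, fixed before the sketch is drawn.

\begin{proposition}\label{prop:ls}
Let $\vA\in\Real^{N\times R}$ have rank $r\ge1$ and Kronecker columns given by their factors. Let $\vb\in\Real^N$ and $\eps,\eta\in(0,1)$. Draw a shuffled KFJLT with parameters $(\sqrt\eps/2,\eta,r+1)$, and let $\hat\vx$ minimize $\|\vPhi\vA\vx-\vPhi\vb\|_2$. Then, with probability at least $1-\eta$,
\[
\|\vA\hat\vx-\vb\|_2^2\le(1+\eps)\min_{\vx}\|\vA\vx-\vb\|_2^2 .
\]
The sketched problem has $\tO(r/\eps)$ rows, and forming $\vPhi\vA$ takes $\tO(R(r/\eta+dD)/\eps)$ operations.
\end{proposition}

\begin{proof}
Let $\vU$ be an orthonormal basis of the range of $\vA$, and let $\vb^\perp=\vb-\vU\vU^\top\vb$. Write $\vA\hat\vx-\vb=\vU\vy-\vb^\perp$. The normal equations give
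\[
\vU^\top\vPhi^\top\vPhi\vU\vy=\vU^\top\vPhi^\top\vPhi\vb^\perp .
\]
Apply Theorem~\ref{thm:main} to the span of $\vU$ and $\vb^\perp$. The matrix on the left is then at least $\Id/2$, and the right side has norm at most $\frac12\sqrt\eps\,\|\vb^\perp\|_2$. Hence $\|\vy\|_2^2\le\eps\|\vb^\perp\|_2^2$.
\end{proof}

The same theorem applies to the kernel $\prod_k\langle\vx_k,\vy_k\rangle$, and in particular to the polynomial kernel of degree $d$.

\begin{corollary}
Let $\vA$ have Kronecker columns, let $\vK=\vA^\top\vA$ and $\lambda>0$, and suppose that $r\ge\max\{1,\tr(\vK(\vK+\lambda\Id)^{-1})\}$. With probability at least $1-\eta$,
\[
(1-\eps)(\vK+\lambda\Id)\preceq(\vPhi\vA)^\top(\vPhi\vA)+\lambda\Id\preceq(1+\eps)(\vK+\lambda\Id).
\]
Each column of $\vPhi\vA$ is computed at the cost \eqref{eq:cost}.
\end{corollary}

\begin{proof}
Take $\vU=\vA(\vK+\lambda\Id)^{-1/2}$ in Theorem~\ref{thm:main}.
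\end{proof}

\section{Bounding the distortion in Theorem~\ref{thm:main}}\label{sec:distortion}

\subsection{Background review}

We use two standard inequalities for random matrices.

\begin{lemma}[Uniform smoothness \cite{RX16,HNTW22}]\label{lem:smooth}
If $\vG_0,\dots,\vG_t$ is a matrix martingale and $p\ge2$, then
\[
\tn{\vG_t-\vG_0}_p^2\le(p-1)\sum_{i=1}^t\tn{\vG_i-\vG_{i-1}}_p^2 .
\]
\end{lemma}

\begin{lemma}[Noncommutative Khintchine inequality \cite{LP86,P98}]\label{lem:nck}
For fixed matrices $\vA_1,\dots,\vA_n$ of the same shape, a Rademacher vector $\xi$, and $p\ge2$,
\[
\tn{\textstyle\sum_i\xi(i)\vA_i}_p^2\le Cp\Big(\big\|[\vA_1\ \cdots\ \vA_n]\big\|_{S_p}^2+\big\|[\vA_1^\top\ \cdots\ \vA_n^\top]\big\|_{S_p}^2\Big).
\]
\end{lemma}

\subsection{Concentration inequality}

The error made at one node is controlled by four unfoldings of its input. The following lemma is proved in Appendix~\ref{app:node}.

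\begin{lemma}\label{lem:node}
Let $\vM$ be a fixed matrix whose rows are indexed by triples, with the first entry in $[a]$ and the second in $[b]$. For $J\subset\{1,2\}$, let $\vM^{(J)}$ be obtained by moving the indices in $J$ to the columns. Let $\vSig\in\Real^{q\times ab}$ be as in \eqref{eq:node}, and let $p\ge\max\{2,\log q\}$. Then $\E\,\vSig^\top\vSig=\Id$, and
\[
\tn{\vM^\top\big((\vSig^\top\vSig-\Id)\otimes\Id\big)\vM}_p\le C\big(\|\vM\|_{S_{2p}}\sqrt\mu+\mu\big),
\qquad \mu=\frac{p^3}{q}\sum_{J\subset\{1,2\}}\|\vM^{(J)}\|_{S_{2p}}^2 .
\]
\end{lemma}

The unfoldings change as the other nodes are applied, so we control all of them in one induction. Fix the permutation $\pi$. For a set $T$ of leaves, define
\[
\kappa(T)=\max\big\{1,\ \|\tr_{\pi(T)}(\vU\vU^\top)\|\big\}.
\]
For an internal node $v$ with children $v'$ and $v''$, let $\cJ_v=\{\emptyset,v',v'',v\}$.

\begin{theorem}\label{thm:conc}
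Fix $\pi$, arbitrary widths $q_v$, and a matrix $\vU$ with $\|\vU\|_F^2\le r$. Let $p\ge\max\{2,\log r,\max_v\log q_v\}$ and $0<\theta\le c$. Suppose that numbers $\beta_v>0$ satisfy $q_v\ge p^4/(\theta^2\beta_v)$. Suppose also that a real function $\omega$ satisfies, for every set $T$ of leaves,
\begin{equation}\label{eq:super}
\kappa(T)\le\omega(T),\qquad \sum_v\beta_v\sum_{J\in\cJ_v}\omega(T\triangle J)\le\omega(T).
\end{equation}
Then, with respect to the randomness of the nodes,
\[
\tn{\vU^\top\vPhi^\top\vPhi\vU-\vU^\top\vU}_p\le C\theta\,\omega(\emptyset).
\]
\end{theorem}

\begin{proof}
Call a set $\cA$ of internal nodes \emph{closed} if it contains every internal node below each of its members. Apply the maps $\vSig_v$, $v\in\cA$, to the columns of $\vU$. The result does not depend on the order, as long as children precede parents. It is an array with the column index of $\vU$, one index for each maximal node of $\cA$, and one index for each remaining leaf.

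Call $T$ \emph{compatible} with $\cA$ if each node of $\cA$ is contained in $T$ or disjoint from $T$. In that case, let $\vM_{\cA,T}$ be the unfolding of the array whose rows carry the indices outside $T$. Its columns carry the indices inside $T$ and the column index of $\vU$. We prove by induction on $|\cA|$ that
\begin{equation}\label{eq:claim}
\tn{\vM_{\cA,T}}_{2p}^2\le4\,\omega(T)\qquad\text{for every compatible }T .
\end{equation}
For $\cA=\emptyset$, equation \eqref{eq:unfold} gives the stronger bound $\kappa(T)^{1-1/p}r^{1/p}\le e\,\omega(T)$.

Now let $\cA\neq\emptyset$, and let $T$ be compatible with it. List the nodes of $\cA$ as $v_1,\dots,v_t$, with children before parents and with the nodes inside $T$ first. Let $\cA_i=\{v_1,\dots,v_i\}$ and $\vM_i=\vM_{\cA_i,T}$. Every $\cA_i$ is closed.

The nodes inside $T$ act on the column indices, so $\vM_i\vM_i^\top$ is a martingale during this first phase. The other nodes act on the row indices, so $\vM_i^\top\vM_i$ is a martingale during the second phase. Both Gram matrices have $\tn{\cdot}_p$ norm equal to $\tn{\vM_i}_{2p}^2$.

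Let $\bm\Delta_i$ be the increment at $v=v_i$. It is zero if $\vSig_v=\Id$. Otherwise, condition on the earlier nodes and apply Lemma~\ref{lem:node}, to $\vM_{i-1}^\top$ in the first phase and to $\vM_{i-1}$ in the second. Each node of $\cA_{i-1}$ is contained in a child of $v$ or is disjoint from $v$. Hence $T\triangle J$ is compatible with $\cA_{i-1}$ for every $J\in\cJ_v$. Up to transposition and the order of the indices, the four unfoldings in the lemma are the matrices $\vM_{\cA_{i-1},T\triangle J}$.

Put
\[
x_v=\frac{\beta_v}{\omega(T)}\sum_{J\in\cJ_v}\omega(T\triangle J),\qquad\text{so that}\qquad\sum_vx_v\le1
\]
by \eqref{eq:super}. The induction hypothesis and the lower bound on $q_v$ show that the random variable $\mu$ of the lemma satisfies $(\E\mu^p)^{1/p}\le4\theta^2x_v\,\omega(T)/p$. Removing the conditioning and using the Cauchy--Schwarz inequality, we get
\[
\tn{\bm\Delta_i}_p\le C\Big(4\theta\sqrt{x_v/p}+4\theta^2x_v/p\Big)\omega(T)\le C\theta\sqrt{x_v/p}\;\omega(T).
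\]
By Lemma~\ref{lem:smooth}, the total increment of each phase has norm at most $C\theta\,\omega(T)$. Therefore $\tn{\vM_t}_{2p}^2\le(e+2C\theta)\,\omega(T)$. This proves \eqref{eq:claim} when $\theta$ is below a small universal constant.

Finally, let $\cA$ contain all internal nodes and let $T=\emptyset$. Only the second phase occurs, and its total increment is $\vU^\top\vPhi^\top\vPhi\vU-\vU^\top\vU$.
\end{proof}

To construct $\omega$, we need to know the size of $\kappa$ on a random set of modes. For a set $S$ of modes, write $n(S)=\sum_{k\in S}n_k$.

\begin{proposition}\label{prop:random}
Let $d=2^h\ge2$ and $r\ge1$. Let $\vB\succeq0$ act on $\bigotimes_{k=1}^d\Real^{n_k}$, with $\|\vB\|\le1$ and $\tr\vB\le r$. Let $S$ be a uniformly random set of $s\ge1$ modes, and put $\Lambda=C\log^2(2dr)$. Then
\begin{align}
\E\big(\|\tr_S\vB\|-2\big)_+&\le\frac{\Lambda s}{d}\,r,\label{eq:first}\\
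\E\big(\|\tr_S\vB\|-3\,n(S)\big)_+&\le\Big(\frac{\Lambda s}{d}\Big)^2r.\label{eq:second}
\end{align}
\end{proposition}

The proof is given in Section~\ref{sec:traces}. The square in \eqref{eq:second} is what allows the tree to be narrow. A level has $d/s$ nodes with $s$ leaves each, and their total excess is only about $rs/d$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
The row count and the cost were established in Section~\ref{sec:cost}, so it remains to prove \eqref{eq:main}. For $C_0$ large, we have $\Lambda\le L^2$ and $96h\le L$. We apply Theorem~\ref{thm:conc} with
\[
p=L,\qquad\theta=\frac{\eps}{\sqrt L},\qquad\beta_{\rm root}=\frac1{16r},\qquad\beta_v=\frac1{L^5w_v}\quad(v\ne{\rm root}).
\]
The widths \eqref{eq:widths} satisfy $q_v\ge p^4/(\theta^2\beta_v)$. There are fewer than $d$ internal nodes and $w_v\ge d$, so
\[
b:=4\sum_v\beta_v\le\frac14+\frac4{L^5}\le\frac12 .
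\]

A \emph{walk} of length $j\ge0$ is a sequence $(v_1,J_1),\dots,(v_j,J_j)$ with $J_i\in\cJ_{v_i}$. Its weight is $\beta_{v_1}\cdots\beta_{v_j}$, so the walks of length $j$ have total weight $b^j$. Define
\[
\omega(T)=\sum_{\rm walks}\beta_{v_1}\cdots\beta_{v_j}\ \kappa(T\triangle J_1\triangle\cdots\triangle J_j).
\]
The series converges because $\kappa\le r$. Separating the first step of each walk gives
\[
\omega(T)=\kappa(T)+\sum_v\beta_v\sum_{J\in\cJ_v}\omega(T\triangle J).
\]
Thus \eqref{eq:super} holds for every $\pi$. We now show that $\omega(\emptyset)\le7$ with probability at least $1-\eta/2$.

For a fixed set $T$ of leaves, $\pi(T)$ is a uniformly random set of $|T|$ modes. Proposition~\ref{prop:random}, together with $\kappa(\emptyset)=1$, gives random variables $X_T\ge0$ such that
\begin{equation}\label{eq:split}
\kappa(T)\le2+\phi(T)+X_T,\qquad \E X_T\le L^4r\,(|T|/d)^a .
\end{equation}
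Here $\phi$ and $a$ are chosen as follows. If $D\le d+r/\eta$, we use \eqref{eq:second} and take $\phi(T)=3n(\pi(T))$ and $a=2$. Otherwise, we use \eqref{eq:first} and take $\phi=0$ and $a=1$. In both cases $w_v\ge(r/\eta)(|v|/d)^{a-1}$, and in the first case also $w_v\ge D$. Summing level by level, we obtain
\begin{equation}\label{eq:sums}
\sum_{v\ne{\rm root}}\beta_v\phi(v)\le\frac{3h}{L^5},\qquad
\sum_{v\ne{\rm root}}\beta_vL^4r\Big(\frac{|v|}d\Big)^a\le\frac{\eta h}{L}.
\end{equation}

We have $\sum_jjb^{j-1}\le4$ and $\sum_jj^2b^{j-1}\le12$. The walks that use the root therefore contribute at most $r\cdot4\beta_{\rm root}\sum_jjb^{j-1}\le1$ to $\omega(\emptyset)$.

For any other walk, the set $T=J_1\triangle\cdots\triangle J_j$ is contained in $\bigcup_iv_i$. Hence
\[
\phi(T)\le\sum_{i=1}^j\phi(v_i),\qquad |T|^a\le j\sum_{i=1}^j|v_i|^a .
\]
Sum \eqref{eq:split} over these walks, with their weights, and use \eqref{eq:sums}. The constant term contributes at most $2\sum_jb^j\le4$. The term $\phi$ contributes at most $4\cdot4\cdot3h/L^5\le1$. The variables $X_T$ contribute a nonnegative amount $Z$ with
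\[
\E Z\le4\,\frac{\eta h}{L}\sum_jj^2b^{j-1}\le\frac{48\,\eta h}{L}\le\frac\eta2 .
\]
By Markov's inequality, $Z\le1$ with probability at least $1-\eta/2$, and then $\omega(\emptyset)\le7$.

For every such $\pi$, Theorem~\ref{thm:conc} bounds the $\tn{\cdot}_L$ norm of the error by $7C\eps/\sqrt L\le\eps/e$. The conditional probability that its spectral norm exceeds $\eps$ is thus at most $e^{-L}\le\eta/2$.
\end{proof}

\section{Bounding the partial traces in Proposition~\ref{prop:random}}\label{sec:traces}

In this section, all spaces are complex. For $\vB\succeq0$ and $\lambda\ge0$, define the \emph{excess} of $\vB$ over $\lambda$ by
\[
\exc(\vB,\lambda)=\tr(\vB-\lambda\Id)_+=\max_{0\preceq\vP\preceq\Id}\tr\big(\vP(\vB-\lambda\Id)\big).
\]
Clearly $(\|\vB\|-\lambda)_+\le\exc(\vB,\lambda)$. The variational formula shows that
\begin{equation}\label{eq:subadd}
\exc(\vB+\vB',\lambda+\lambda')\le\exc(\vB,\lambda)+\exc(\vB',\lambda').
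\end{equation}
Proposition~\ref{prop:random} will follow from the next inequality, which does not involve the mode sizes.

\begin{theorem}[Monogamy inequality]\label{thm:mono}
Let $r\ge1$, $\lambda>0$ and $\gamma\in(0,1]$. Let $\vB\succeq0$ act on a tensor product of finite-dimensional spaces, with $\|\vB\|\le\lambda$ and $\tr\vB\le r\lambda$. For any disjoint sets of modes $S_1,\dots,S_K$,
\[
\sum_{i=1}^K\exc\big(\tr_{S_i}\vB,\ (1+\gamma)\lambda\big)\le\frac C\gamma\,\log\Big(\frac{2Kr}\gamma\Big)\,\tr\vB .
\]
\end{theorem}

It matters that the factor $1+\gamma$ can be taken close to one, because the theorem will be applied $\log_2d$ times in succession.

\subsection{Proof ingredients}

A \emph{density matrix} is a positive semidefinite matrix of trace one. For density matrices with ${\rm range}(\vA)\subset{\rm range}(\vA')$, the relative entropy is
\[
H(\vA\,\|\,\vA')=\tr\big(\vA(\log\vA-\log\vA')\big),
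\]
with logarithms taken on the ranges. It does not increase when both matrices are replaced by their diagonals in a common orthonormal basis \cite{L75}.

\begin{lemma}\label{lem:entropy}
For such $\vA,\vA'$ and every Hermitian $\vY$,
\[
\tr\big(\vY(\vA-\vA')\big)\le\sqrt{2\,H(\vA\,\|\,\vA')\ \tr\big(\vY^2(\vA+\vA')\big)} .
\]
\end{lemma}

\begin{proof}
Let $y_j$ be the eigenvalues of $\vY$, and let $a_j,a_j'$ be the diagonal entries of $\vA,\vA'$ in an eigenbasis of $\vY$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_jy_j(a_j-a_j')\Big)^2\le\sum_j\Big(\sqrt{a_j}-\sqrt{a_j'}\Big)^2\cdot2\sum_jy_j^2(a_j+a_j').
\]
The inequality $\log x\le2(\sqrt x-1)$ bounds the first sum on the right by $\sum_ja_j\log(a_j/a_j')$. This is at most $H(\vA\,\|\,\vA')$.
\end{proof}

For a matrix $\vM$ on $\Comp^R\otimes\cH$ and a vector $\vz\in\cH$, write $\vM[\vz]=(\Id\otimes\vz)^*\vM(\Id\otimes\vz)$. This is an $R\times R$ matrix.

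\begin{lemma}\label{lem:wick}
Let $\vP$ be an orthogonal projection on $\Comp^R\otimes\cH$, and suppose that $\vG=(\tr_{\cH}\vP)\otimes\Id$ satisfies $\vG\preceq\Id$. If $\vz$ is a standard complex Gaussian vector in $\cH$, then
\[
\E\big(\vP[\vz]\otimes\vz\vz^*\big)=\vG+\vP,\qquad
\E\big(\vP[\vz]^2\otimes\vz\vz^*\big)\preceq4(\vG+\vP).
\]
\end{lemma}

\begin{proof}
Write $\vP=\sum_{a,b}\vP_{ab}\otimes\ve_a\ve_b^*$, so that $\vP[\vz]=\sum_{a,b}\bar z_az_b\vP_{ab}$. By Wick's formula, the first expectation is a sum over two pairings, which give $\vG$ and $\vP$. The second is a sum over six pairings. Using $\vP^2=\vP$, they give
\[
\vG^2+\vG\vP+\vP\vG+\vP^2+\vG+\vW,\qquad \vW=\sum_{a,b,c}\vP_{ab}\vP_{ca}\otimes\ve_c\ve_b^* .
\]
For $\vy=\sum_c\vy_c\otimes\ve_c$, the Cauchy--Schwarz inequality yields
\[
\vy^*\vW\vy=\sum_{a,b,c}\langle\vP_{ba}\vy_c,\vP_{ca}\vy_b\rangle\le\sum_{a,b,c}\|\vP_{ba}\vy_c\|_2^2=\vy^*\vG\vy .
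\]
The second expectation is therefore at most $(\vG+\vP)^2+2\vG$. The claim follows because $0\preceq\vG+\vP\preceq2\Id$.
\end{proof}

\subsection{Notation}

Let $\vB\ne0$ have rank $R$, and write $\vB=\vU\vU^*$, where $\vU$ has $R$ columns. Let $\cH_i$ be the tensor product of the modes in $S_i$. We treat the column index as an additional mode, and form the vector $\vu=\sum_{j=1}^R\ve_j\otimes\vU\ve_j$. Tracing out all other modes of $\vu\vu^*$ gives matrices
\[
\bm\rho_0\ \text{ on }\Comp^R,\qquad \bm\rho_i\ \text{ on }\Comp^R\otimes\cH_i,\qquad\text{with}\quad\tr_{\cH_i}\bm\rho_i=\bm\rho_0 .
\]
The two Gram matrices of an unfolding have the same nonzero eigenvalues. Hence $\bm\rho_0$ has the nonzero eigenvalues of $\vB$, and $\bm\rho_i$ has those of $\tr_{S_i}\vB$.

Given a threshold $\tau>0$, let $\vP_i$ be the spectral projection of $\bm\rho_i$ onto the eigenvalues above $\tau$. Put $a_i=\tr(\vP_i\bm\rho_i)$ and $m_i=\rank\vP_i$. Since $\tau\vP_i\preceq\bm\rho_i$, we have
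\begin{equation}\label{eq:proj}
\exc(\tr_{S_i}\vB,\tau)=a_i-\tau m_i,\qquad \tr_{\cH_i}\vP_i\preceq\bm\rho_0/\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mono}}

We treat the large and the small eigenvalues of $\vB$ separately. In both lemmas, $\vB\succeq0$ is nonzero, the sets $S_i$ are disjoint, and $\gamma\in(0,1]$.

\begin{lemma}\label{lem:large}
If $\|\vB\|\le1$ and $\rank\vB=R$, then
\[
\sum_{i=1}^K\exc(\tr_{S_i}\vB,1+\gamma)\le\frac{32}\gamma\,\tr\vB\,\log R .
\]
\end{lemma}

\begin{proof}
Take $\tau=1+\gamma$. Then $\bm\rho_0\preceq\Id$, $\tr_{\cH_i}\vP_i\preceq\Id$ and $m_i\le a_i$.

\smallskip\noindent\emph{Step 1: an entropy budget.}
Let $\vz_i\in\cH_i$ be independent standard complex Gaussian vectors. Contract $\vu$ with $\vz_1^*,\dots,\vz_i^*$ in the corresponding modes, and call the result $\vu_i$. Let $\vA_i$ be the $R\times R$ matrix obtained from $\vu_i\vu_i^*$ by tracing out everything except $\Comp^R$. Since $\E\,\vz_i\vz_i^*=\Id$, the matrices $\vA_i$ form a positive semidefinite martingale with $\vA_0=\bm\rho_0$. In particular, their ranges decrease almost surely.

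The trace $t_i=\tr\vA_i$ is a nonzero polynomial in the Gaussian coordinates, so it is almost surely positive. Put $\hat\vA_i=\vA_i/t_i$ and
\[
I_i=\E\big[t_i\,H(\hat\vA_i\,\|\,\hat\vA_{i-1})\big]
=\E\tr(\vA_i\log\hat\vA_i)-\E\tr(\vA_{i-1}\log\hat\vA_{i-1}).
\]
The second equality uses the martingale property. Since $-t_i\log R\le\tr(\vA_i\log\hat\vA_i)\le0$, the sum telescopes to
\begin{equation}\label{eq:budget}
\sum_{i=1}^KI_i\le\tr\vB\,\log R .
\end{equation}

\smallskip\noindent\emph{Step 2: a comparison matrix.}
Fix $i$. Let $\vX$ be the matrix obtained from $\vu_{i-1}\vu_{i-1}^*$ by tracing out everything except $\cH_i$. Then $\tr\vX=t_{i-1}$ and $\vz_i^*\vX\vz_i=t_i$. Define
\[
\vA_i'=t_i\hat\vA_{i-1},\qquad \bm\sigma=\E\big(\hat\vA_{i-1}\otimes\vX\big).
\]
Averaging over $\vz_1,\dots,\vz_{i-1}$ gives
\begin{equation}\label{eq:cond}
\E(\vA_i\mid\vz_i)=\bm\rho_i[\vz_i],\qquad \E(\vA_i'\mid\vz_i)=\bm\sigma[\vz_i].
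\end{equation}
Moreover, since $\vX\preceq t_{i-1}\Id$ and $\E\vA_{i-1}=\bm\rho_0$,
\begin{equation}\label{eq:sigma}
\tr_{\cH_i}\bm\sigma=\bm\rho_0,\qquad 0\preceq\bm\sigma\preceq\bm\rho_0\otimes\Id\preceq\Id .
\end{equation}

\smallskip\noindent\emph{Step 3: a test that separates the two.}
Let $\vY=\vP_i[\vz_i]$ and $\vG=(\tr_{\cH_i}\vP_i)\otimes\Id$. By \eqref{eq:sigma},
\[
\tr(\bm\rho_i\vG)=\tr(\bm\sigma\vG)=\tr(\bm\rho_0\tr_{\cH_i}\vP_i)\le m_i,\qquad \tr(\bm\sigma\vP_i)\le m_i .
\]
Lemma~\ref{lem:wick} and \eqref{eq:cond} now give
\begin{align*}
\E\tr\big(\vY(\vA_i-\vA_i')\big)&=\tr\big((\bm\rho_i-\bm\sigma)(\vG+\vP_i)\big)\ge a_i-m_i,\\
\E\tr\big(\vY^2(\vA_i+\vA_i')\big)&\le4\tr\big((\bm\rho_i+\bm\sigma)(\vG+\vP_i)\big)\le4(a_i+3m_i)\le16a_i .
\end{align*}
Apply Lemma~\ref{lem:entropy} to $\hat\vA_i$ and $\hat\vA_{i-1}$, multiply by $t_i$, and take expectations. By the Cauchy--Schwarz inequality, $a_i-m_i\le\sqrt{32I_ia_i}$. Consequently,
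\[
a_i-(1+\gamma)m_i=(1+\gamma)(a_i-m_i)-\gamma a_i\le2\sqrt{32I_ia_i}-\gamma a_i\le\frac{32I_i}{\gamma}.
\]
Summing over $i$ and using \eqref{eq:proj} and \eqref{eq:budget} completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
If $\tr(\vB^2)\le\gamma^2/K^2$, then $\sum_{i=1}^K\exc(\tr_{S_i}\vB,\gamma)\le2\tr\vB$.
\end{lemma}

\begin{proof}
Take $\tau=\gamma$, and let each $\vP_i$ act as the identity on the other modes. For $i\ne j$, compute on $\Comp^R\otimes\cH_i\otimes\cH_j$ and use \eqref{eq:proj}:
\[
\|\vP_i\vP_j\|^2\le\tr(\vP_i\vP_j)=\tr\big((\tr_{\cH_i}\vP_i)(\tr_{\cH_j}\vP_j)\big)\le\frac{\tr(\bm\rho_0^2)}{\gamma^2}\le\frac1{K^2}.
\]
On the full space, $\sum_i\vP_i$ has the same norm as the block matrix $(\vP_i\vP_j)_{i,j}$. This norm is at most $1+(K-1)/K\le2$. Hence $\sum_ia_i=\vu^*(\sum_i\vP_i)\vu\le2\tr\vB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
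By scaling, assume that $\lambda=1$. Write $\vB=\vB_1+\vB_2$, where $\vB_1$ keeps the eigenvalues above $\gamma^2/(4K^2r)$ and $\vB_2$ keeps the others. Then
\[
\rank\vB_1\le(2Kr/\gamma)^2,\qquad\tr(\vB_2^2)\le\gamma^2/(4K^2).
\]
Apply Lemma~\ref{lem:large} to $\vB_1$ and Lemma~\ref{lem:small} to $\vB_2$, both with $\gamma/2$ in place of $\gamma$. A part that is zero has no excess. The result follows from \eqref{eq:subadd}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

The idea for \eqref{eq:second} is the following. Tracing out one mode multiplies the norm by at most $n_k$, so the threshold can absorb one jump. The mass that has jumped once is small, and the remaining modes are still random. Theorem~\ref{thm:mono} can therefore be applied a second time, to that mass alone.

\begin{proof}
Put $\gamma=1/h$. We consider any set $M$ of at least $d/2$ modes, any $\lambda\ge1$, and any $\vB\succeq0$ acting on the modes in $M$ with $\|\vB\|\le\lambda$ and $\tr\vB\le r$. Let $S$ be a uniformly random subset of $M$ of size $s\ge1$.

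Choose $K=\lfloor|M|/s\rfloor\ge d/(4s)$ disjoint subsets of $M$ of size $s$, uniformly at random. Each has the distribution of $S$. Averaging Theorem~\ref{thm:mono} gives
\begin{equation}\label{eq:one}
\E\exc\big(\tr_S\vB,(1+\gamma)\lambda\big)\le s\,\frac\Lambda d\,\tr\vB,
\end{equation}
with $\Lambda=C\log^2(2dr)\ge2$. Taking $M=[d]$ and $\lambda=1$ proves \eqref{eq:first}.

We next claim that, if $1\le s\le2^j$ for an integer $j\ge0$ and $|M|\ge d/2+s$, then
\begin{equation}\label{eq:two}
\E\exc\big(\tr_S\vB,\ (1+\gamma)^jn(S)\lambda\big)\le\binom s2\Big(\frac\Lambda d\Big)^2\tr\vB .
\end{equation}
We use induction on $s$, for all $j$, $M$, $\lambda$ and $\vB$ at once.

\begin{enumerate}
\item For $s=1$, the excess is zero because $\tr_{\{k\}}\vB\preceq n_k\lambda\Id$.

\item For $s\ge2$, write $s=s_1+s_2$ with $1\le s_1,s_2\le2^{j-1}$. Generate $S=S_1\cup S_2$ by first drawing $S_1$ of size $s_1$, and then drawing $S_2$ of size $s_2$ from $M\setminus S_1$. Put
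\[
\vB'=\tr_{S_1}\vB,\qquad\lambda_0=(1+\gamma)\lambda,\qquad\lambda_1=(1+\gamma)^{j-1}n(S_1)\lambda .
\]
Split the eigenvalues of $\vB'$ to obtain $\vB'=\vX_0+\vX_1+\vX_2$, where
\[
\vX_0=\min\{\vB',\lambda_0\},\quad
\vX_1=\min\{(\vB'-\lambda_0\Id)_+,\lambda_1\},\quad
\vX_2=\big(\vB'-(\lambda_0+\lambda_1)\Id\big)_+ .
\]
These matrices depend only on $S_1$. By \eqref{eq:one} and the induction hypothesis,
\[
\E\tr\vX_1\le s_1\frac\Lambda d\tr\vB,\qquad
\E\tr\vX_2\le\binom{s_1}2\Big(\frac\Lambda d\Big)^2\tr\vB .
\]
Now condition on $S_1$. We have $|M\setminus S_1|\ge d/2+s_2$ and $\lambda_0,\lambda_1\ge1$. Apply the induction hypothesis to $\vX_0$ and \eqref{eq:one} to $\vX_1$:
\begin{align*}
\E_{S_2}\exc\big(\tr_{S_2}\vX_0,\ (1+\gamma)^jn(S_2)\lambda\big)&\le\binom{s_2}2\Big(\frac\Lambda d\Big)^2\tr\vB,\\
\E_{S_2}\exc\big(\tr_{S_2}\vX_1,\ (1+\gamma)^jn(S_1)\lambda\big)&\le s_2\frac\Lambda d\tr\vX_1,\\
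\exc\big(\tr_{S_2}\vX_2,\ 0\big)&=\tr\vX_2 .
\end{align*}
The three thresholds add up to $(1+\gamma)^jn(S)\lambda$. Use \eqref{eq:subadd} and average over $S_1$. Since $\binom{s_2}2+s_1s_2+\binom{s_1}2=\binom s2$, we obtain \eqref{eq:two}.
\end{enumerate}

For $s\le d/2$, take $M=[d]$, $\lambda=1$ and $j=h$ in \eqref{eq:two}. As $(1+1/h)^h\le3$, this proves \eqref{eq:second}. For $s>d/2$, the right side of \eqref{eq:second} is at least $r$, and the bound follows from $\|\tr_S\vB\|\le r$.
\end{proof}

\section{Lower bounds and further discussions}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The trees in this section need not be balanced, so we first divide the leaves into blocks.

\begin{lemma}\label{lem:blocks}
Let $2\le\ell\le d$. Every binary tree with $d$ leaves has $K\ge d/(3\ell)$ distinct internal nodes $v_1,\dots,v_K$ and disjoint sets of leaves $S_i\subset v_i$ with $\ell\le|S_i|<2\ell$.
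\end{lemma}

\begin{proof}
Repeatedly choose a lowest node with at least $\ell$ unassigned leaves, and assign those leaves to it. Each child has fewer than $\ell$ of them. At least one node is chosen, and fewer than $\ell$ leaves remain at the end. Hence $d\le2\ell K+\ell\le3\ell K$.
\end{proof}

\subsection{The additive term}

The hard subspaces for part (i) lie in the tangent space at a random complex Kronecker vector. Let $\vz_1,\dots,\vz_t$ be independent uniform unit vectors in $\Comp^n$, and let $\vz=\vz_1\otimes\dots\otimes\vz_t$. The spaces
\[
\cT_k=\vz_1\otimes\dots\otimes\vz_{k-1}\otimes\vz_k^\perp\otimes\vz_{k+1}\otimes\dots\otimes\vz_t
\]
have dimension $n-1$. They are orthogonal to each other and to $\vz$. For $\vGam\succeq0$, define
\[
f=\vz^*\vGam\vz,\qquad g_k=\|\vP_{\cT_k}\vGam\vz\|_2^2,
\]
where $\vP_{\cT_k}$ is the orthogonal projection onto $\cT_k$. If $\vGam=\Id$, then all $g_k$ vanish. The next lemma, proved in Appendix~\ref{app:block}, shows that they cannot all be small when $\vGam$ has low rank.

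\begin{lemma}\label{lem:gradient}
If $\rank\vGam\le q\le n^t/2$ with $q\ge1$, then with probability at least $9/10$,
\[
\sum_{k=1}^tg_k\ge e^{-Ct}\,\frac nq\,f^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We may assume that $Q\le Q_0$. Use the notation above with $t=d$ and $\vGam=\vPhi^\top\vPhi$, and put
\[
s=\min\{\lfloor r/2\rfloor-1,\ d(n-1)\}\ge\tfrac15\min\{r,dn\}.
\]
Let $\mathcal{E}$ be a uniformly random complex subspace of $\bigoplus_k\cT_k$ of dimension $s$. The real and imaginary parts of the vectors in $\Comp\vz\oplus\mathcal{E}$ span a real space of dimension at most $2(s+1)\le r$. A real matrix has the same distortion on a real space and on its complexification. By averaging, we can therefore fix one tree sketch of size at most $Q$ that has distortion at most $\eps$ on $\Comp\vz\oplus\mathcal{E}$ with probability at least $9/10$. On that event,
\[
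f\ge3/4,\qquad\|\vP_{\mathcal{E}}\vGam\vz\|_2\le\eps .
\]

Given $\vz$, the quantity $\|\vP_{\mathcal{E}}\vGam\vz\|_2^2$ is distributed as $\sum_kg_k$ times the ratio
\[
\frac{E_1+\dots+E_s}{E_1+\dots+E_{d(n-1)}},
\]
where the $E_j$ are independent standard exponential variables. With probability at least $9/10$, the numerator is at least $cs$ and the denominator is at most $20dn$. Hence, with probability at least $4/5$,
\begin{equation}\label{eq:upper}
f\ge\frac34\qquad\text{and}\qquad\sum_{k=1}^dg_k\le\frac{C\eps^2dn}{s}.
\end{equation}

Let $\ell=\max\{2,\lceil\log_n(2Q_0)\rceil\}$. Then $\ell\le d$ by assumption, and we take the blocks of Lemma~\ref{lem:blocks}. At least $K/2$ of the nodes $v_i$ have width at most $2Q/K$; call these nodes narrow.

Fix a narrow node $v_i$, and condition on all $\vz_k$ with $k\notin S_i$. The dependence of the output on the modes in $S_i$ passes through the vector at $v_i$. Thus the compression of $\vGam$ to these modes has rank at most $q_{v_i}\le Q_0\le n^{|S_i|}/2$. This compression determines $f$ and the $g_k$ with $k\in S_i$. By Lemma~\ref{lem:gradient}, with probability at least $9/10$,
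\[
\sum_{k\in S_i}g_k\ge e^{-C\ell}\,\frac{nK}{2Q}\,f^2 .
\]
By Markov's inequality, this holds for at least half of the narrow nodes with probability at least $4/5$. That event intersects \eqref{eq:upper}, and so
\[
\frac K4\,e^{-C\ell}\,\frac{nK}{2Q}\cdot\frac9{16}\le\frac{C\eps^2dn}{s}.
\]
Since $K\ge d/(3\ell)$, we get $Q\ge e^{-C\ell}Q_0$ after enlarging $C$. The bound $\ell\le3+\log Q_0/\log n$ finishes the proof.
\end{proof}

\subsection{Fixed vs shuffled modes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Apply Lemma~\ref{lem:blocks} with $\ell=\max\{2,\lceil\log_nr\rceil\}\le d$. For each $i$, choose an $r$-dimensional subspace on the modes in $S_i$, and take its product with fixed vectors in the other modes. The sketch can be injective on this space only if $q_{v_i}\ge r$. Hence $\E q_{v_i}\ge9r/10$, and $Q\ge9Kr/10\ge dr/(4\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
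Choose two distinct modes uniformly at random. Take an $r$-dimensional subspace on these two modes, with fixed vectors in the others. The sketch fails if both modes lie below a node of width less than $r$.

Fix any tree sketch of size at most $Q$. Delete every internal node which, together with all its ancestors, has width at least $r$. This leaves $K\le Q/r+1$ subtrees. Each is a single leaf or has a root of width less than $r$. If they have $d_1,\dots,d_K$ leaves, then the two modes lie in the same subtree with probability
\[
\frac{\sum_id_i^2-d}{d(d-1)}\ge\frac1K-\frac1d .
\]
Averaging over the sketch gives $\eta+1/d\ge1/(Q/r+1)$, which implies the claim.
\end{proof}

\subsection{Remaining questions}

Theorem~\ref{thm:lower}(i) is weak when $n$ is bounded, and it does not match the term $d^2/\eps^2$ of \eqref{eq:cost} when $r$ is much smaller than $d$. The lower bounds also concern a single tree. They do not cover general arithmetic circuits, or combinations of trees with different orders of the modes. We do not know whether such algorithms can reach the cost $\tO(D+r/\eps^2)$ for all $r$. Finally, the powers of $L$ in \eqref{eq:widths} have not been optimized, and we make no claim about the widths needed in practice.

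\appendix

\section{Proof of Lemma~\ref{lem:node}}\label{app:node}

\begin{proof}
Row $t$ of $\vSig$ is $q^{-1/2}\vz_t^\top$, where $\vz_t=\vD_\xi\vf_t\otimes\vD_{\xi'}\vf_t'$. Here $\vf_t$ and $\vf_t'$ are independent uniform rows of $\sqrt a\,\vF_a$ and $\sqrt b\,\vF_b$, so their entries are bounded by $\sqrt2$. Given the signs, the vectors $\vz_t$ are independent and satisfy $\E\,\vz_t\vz_t^\top=\Id$. This proves the first claim.

Let $\vM_{ij}$ be the block of rows of $\vM$ whose first two indices are $i$ and $j$. Put
\[
\vM(\vz)=\sum_{i,j}z(i,j)\vM_{ij},\qquad\vY_t=\vM(\vz_t)^\top\vM(\vz_t).
\]
The quantity to be bounded is $E=\tn{q^{-1}\sum_t\vY_t-\vM^\top\vM}_p$.

Condition on $\vf_t$ and $\vf_t'$. Apply Lemma~\ref{lem:nck} with exponent $2p$, first in $\xi$ and then in $\xi'$. Each application places one of the two indices either with the rows or with the columns. The entries of $\vf_t$ and $\vf'_t$ only multiply the resulting unfoldings by diagonal matrices of norm at most $\sqrt2$. Therefore
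\begin{equation}\label{eq:Y}
\tn{\vY_t}_p=\tn{\vM(\vz_t)}_{2p}^2\le Cp^2\sum_{J\subset\{1,2\}}\|\vM^{(J)}\|_{S_{2p}}^2=\frac{Cq\mu}{p}.
\end{equation}

Let $\vW$ be the block column with blocks $\vY_t^{1/2}$. Then $\sum_t\vY_t^2=\vW^\top{\rm diag}(\vY_1,\dots,\vY_q)\vW$ and $\vW^\top\vW=\sum_t\vY_t$. H\"older's inequality for Schatten norms gives
\[
\Big\|\sum_t\vY_t^2\Big\|_{S_{p/2}}\le\Big(\sum_t\|\vY_t\|_{S_p}^p\Big)^{1/p}\,\Big\|\sum_t\vY_t\Big\|_{S_p}.
\]
Given the signs, the $\vY_t$ are independent with mean $\vM^\top\vM$. Symmetrize conditionally on the signs, and apply Lemma~\ref{lem:nck} to the new Rademacher variables. The last display and the Cauchy--Schwarz inequality yield
\[
E^2\le\frac{Cp}{q^2}\;q^{1/p}\,\tn{\vY_1}_p\ \tn{\textstyle\sum_t\vY_t}_p .
\]
We have $q^{1/p}\le e$ and $\tn{\sum_t\vY_t}_p\le q(\|\vM\|_{S_{2p}}^2+E)$. With \eqref{eq:Y}, this gives $E^2\le C\mu(\|\vM\|_{S_{2p}}^2+E)$. Solving for $E$ proves the lemma.
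\end{proof}

\section{Proof of Lemma~\ref{lem:gradient}}\label{app:block}

\begin{proof}
The case $\vGam=0$ is trivial. Otherwise, scale so that $\tr\vGam=n^t$, which gives $\E f=1$. Write $g=\sum_kg_k$. We bound $\Var f$ from below, then $\E g$, and then $g$ itself.

For a uniform unit vector $\vy\in\Comp^n$ and Hermitian matrices $\vA,\vA'$,
\begin{equation}\label{eq:sphere}
\E\big[(\vy^*\vA\vy)(\vy^*\vA'\vy)\big]=\frac{\tr\vA\,\tr\vA'+\tr(\vA\vA')}{n(n+1)}.
\end{equation}
Thus the map $\vA\mapsto\vy^*\vA\vy$, from Hermitian matrices with the Frobenius norm to $L_2$, has all squared singular values at least $1/(n(n+1))$. Apply its $t$-th tensor power to $\vGam-\Id$. Since $\rank\vGam\le q\le n^t/2$,
\[
\Var f\ge\frac{\|\vGam-\Id\|_F^2}{(n(n+1))^t}\ge\frac{n^{2t}/q-n^t}{(n(n+1))^t}\ge\frac{(2/3)^t}{2q}.
\]

Fix all the vectors except $\vz_k$, and let $\vA$ be the compression of $\vGam$ to mode $k$. Then
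\begin{equation}\label{eq:gk}
f=\vz_k^*\vA\vz_k,\qquad g_k=\|\vz_k\|_2^2\,\|\vA\vz_k\|_2^2-(\vz_k^*\vA\vz_k)^2 .
\end{equation}
Replacing $\vA$ by its traceless part $\vA_0$ changes neither $g_k$ nor the variance of $f$. By \eqref{eq:sphere},
\[
\E_{\vz_k}g_k=\frac{\|\vA_0\|_F^2}{n+1}=n\Var_{\vz_k}f .
\]
The Efron--Stein inequality now gives $\E g\ge n\Var f\ge(2/3)^tn/(2q)$.

The Carbery--Wright inequality \cite{CW01} states that a nonzero, nonnegative polynomial $P$ of degree at most four in Gaussian variables satisfies $\Prob(P\le\alpha\,\E P)\le C\alpha^{1/4}$ for all $\alpha>0$. Integrating this bound gives
\begin{equation}\label{eq:log}
\E\log P\ge\log\E P-C .
\end{equation}
If $P$ is homogeneous of degree four, then \eqref{eq:log} also holds on the unit sphere. Indeed, the length $\varrho$ of a Gaussian vector is independent of its direction, and $\E\log\varrho^4\le\log\E\varrho^4$.

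By \eqref{eq:gk}, $g$ is a nonnegative homogeneous polynomial of degree four in the real coordinates of each $\vz_k$ separately. The same is true after averaging over some of the vectors. Applying \eqref{eq:log} to one vector at a time gives $\E\log(g/\E g)\ge-Ct$. The positive part of $\log(g/\E g)$ has mean at most one, so its negative part has mean at most $Ct+1$. By Markov's inequality, each of the bounds
\[
g\ge e^{-20(Ct+1)}\,\E g,\qquad f\le20
\]
holds with probability at least $19/20$. Together with the lower bound on $\E g$, they prove the lemma.
\end{proof}

\end{document}
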